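# $D$-Optimal Designs for Binary Response on the Cube via Circumscribed Ellipsoids

Claude

*Autonomous unpublished manuscript*

*Abstract:* Radloff and Schwabe (2023) reduced the locally $D$-optimal design problem for logit and probit models on an ellipsoid to one equation. We show that their two-orbit solution also governs the cube $[-1,1]^k$ and the $2^k$ factorial. For large $k$ and typical slopes, the optimal information matrix on both regions equals that of a two-orbit design on an explicit circumscribed ellipsoid, up to an exponentially small error. For a class of commensurable parameters we obtain the exact optimum on the factorial. For arbitrary slopes, an explicit design on two contours of the linear predictor is asymptotically optimal on the cube, unless the median contour is very close to a corner or misses the cube. If this contour passes through the centre, then in every dimension the cube attains more than $1/e$ of the optimal determinant on its circumscribed ball. The constant $1/e$ is best possible.

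*Key words and phrases:* Binary response, $D$-optimality, ellipsoid, hypercube, logit and probit model, two-level factorial.

## 1. Introduction

In most experiments each factor has its own range or its own two levels. The design region is then a cube or its set of vertices. For binary response, locally $D$-optimal designs on these regions are known only in special situations. Ford et al. (1992) treated one factor, and Sitter and Torsney (1995) two. Yang et al. (2011) found explicit designs for any number of factors, provided that one of them is unbounded. For two-level factors, Tong et al. (2014) gave analytic solutions in special cases, including the $2^2$ experiment. Yang et al. (2016) gave an equivalence theorem and algorithms for the $2^k$ experiment. Otherwise designs are computed numerically, see for example Huang et al. (2024).

On the ball the problem is solved in all dimensions. Radloff and Schwabe (2019a, b) showed that two parallel orbits suffice. Radloff and Schwabe (2023) proved that, for symmetrical intensities, two non-degenerate orbits lie symmetrically about the mode and are determined by one equation. They close by noting that their results carry over to all ellipsoids.

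That remark is our starting point. Each ellipsoid through the vertices of the cube gives an upper bound for the information available on the cube. We prove that the right ellipsoid gives essentially the true value. To our knowledge this is the first explicit description of the optimum for many factors when all of them are bounded and none dominates.

Sections 2 and 3 describe the model and earlier results. Section 4 constructs the ellipsoid. Section 5 determines the optimal information matrix on the cube and on the factorial. Section 6 gives bounds which hold for all slopes. The proofs are in Appendix B.

## 2. General Model Description

Let $k\ge2$, $p=k+1$, $f(x)=(1,x_1,\dots,x_k)^\top$ and $\beta=(\beta_0,b^\top)^\top$ with slope vector $b=(\beta_1,\dots,\beta_k)^\top\ne0$. The linear predictor is $\eta=\eta(x)=\beta_0+b^\top x$. Its level sets are called *contours*, and $\eta=0$ is the *median contour*.

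A design $\xi$ is a probability measure on a compact region $\mathcal X$. For an intensity function $\lambda$ put
$$M(\xi)=\int\lambda(\eta)\,ff^\top\,d\xi,\qquad D(\mathcal X)=\max_\xi\det M(\xi),\qquad \mathrm{Eff}(\xi;\mathcal X)=\Big(\frac{\det M(\xi)}{D(\mathcal X)}\Big)^{1/p}.$$
A design attaining $D(\mathcal X)$ is locally $D$-optimal. We consider the regions
$$\mathcal F_k=\{-1,1\}^k\ \subset\ \mathcal C_k=[-1,1]^k\ \subset\ \mathcal E(v)=\Big\{x:\sum_j\frac{x_j^2-1}{v_j}\le0\Big\},\qquad v_1,\dots,v_k>0 .$$
In particular, $\mathcal E(\mathbf 1)$ is the ball of radius $\sqrt k$. Other boxes reduce to $\mathcal C_k$ by shifting and scaling.

Throughout we assume:

**(A)** $u=1/\lambda$ has the form $u(z)=g(z^2)$, where $g\in C^2[0,\infty)$, the functions $g,g',g''$ are positive, and $g(s)/s\to\infty$ as $s\to\infty$.

The logit model has $u(z)=2+2\cosh z$. For the probit model, the integral formula for the Mills ratio gives
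$$u(z)=\frac{\Phi(z)(1-\Phi(z))}{\phi(z)^2}=\int_0^\infty\!\!\int_0^\infty\cosh(z(s-t))\,e^{-(s^2+t^2)/2}\,ds\,dt .$$
Both are power series in $z^2$ with positive coefficients, so both satisfy (A).

If $\nu$ is the probability measure proportional to $\lambda(\eta)\,d\xi$, then
$$M(\xi)=\frac{E_\nu ff^\top}{E_\nu u(\eta)},\qquad \det M(\xi)=\frac{\det\mathrm{Cov}_\nu(x)}{(E_\nu u(\eta))^p}.\tag{2.1}$$

## 3. Prior Results

An *orbit* is the intersection of a contour with the surface of a ball. It carries the uniform distribution. On an ellipsoid we use the linear image of this distribution.

For logit and probit models, Radloff and Schwabe (2019a, 2023) proved that there is an optimal design on two orbits. If neither degenerates to a pole, they lie at $\eta=\pm r$. For example, on a centred ball of radius $B/|b|$ with $\beta_0=0$, the number $r$ solves
$$\frac{\lambda'(r)}{\lambda(r)}=-\frac{2\,(B^2-kr^2)}{(k+1)\,r\,(B^2-r^2)} .\tag{3.2}$$

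From convex geometry we need the following result.

**Theorem 1** (Ball and Prodromou, 2009). *For each linear subspace $\mathcal L\subset\mathbb R^n$ there is a random vector $y$ in $\mathcal L\cap[-1,1]^n$ such that $E\,yy^\top\succeq\Pi_{\mathcal L}$, the orthogonal projection onto $\mathcal L$.*

Two further ideas are borrowed. Replacing moment matrices of sign vectors by positive definite matrices with unit diagonal is the relaxation used by Goemans and Williamson (1995). Wainwright and Jordan (2006) combined it with a log-determinant objective. Counting vertices near a hyperplane by a Fourier integral is standard in number partitioning, see Borgs et al. (2001).

## 4. Two-Orbit Designs on Circumscribed Ellipsoids

A design on $\mathcal F_k$ has an information matrix with constant diagonal. We therefore look for an ellipsoid whose optimal two-orbit design has this property. For $\omega>0$ put
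$$\kappa=\omega^2\beta_0^2-\omega,\qquad v_j=\frac{2}{1+\sqrt{1+4\kappa\beta_j^2}},\qquad S=\sum_{j=1}^k\beta_j^2v_j,\qquad\varepsilon=1-\omega S .$$

**Definition 1.** The number $\omega$ is *admissible* if all radicands and $\varepsilon$ are positive. In this case let $V=\mathrm{diag}(v_1,\dots,v_k)$ and
$$m=-\omega\beta_0Vb,\qquad\mu=\varepsilon\beta_0,\qquad\sigma^2=\varepsilon S,\qquad r=\sqrt{\mu^2+\sigma^2},\qquad\gamma=\omega/\varepsilon,$$
$$X=\begin{pmatrix}1&m^\top\\ m&V+\kappa\,Vbb^\top V\end{pmatrix},\qquad M_\omega=\lambda(r)\,X .\tag{4.3}$$

All these quantities are explicit functions of $\omega$. We select $\omega$ by the single equation
$$\frac{\lambda'(r)}{\lambda(r)}=-\frac{2r\gamma}{k+1},\qquad\text{equivalently}\qquad\gamma=p\,\frac{g'(r^2)}{g(r^2)} .\tag{4.4}$$
For equal slopes and $\beta_0=0$ this becomes (3.2).

**Lemma 1.** *Let $\omega$ be admissible.*

*(a) The matrix $X$ is positive definite with unit diagonal, $\det X=\varepsilon\prod_jv_j$, and*
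$$f(x)^\top X^{-1}f(x)=p+\sum_j\frac{x_j^2-1}{v_j}+\gamma\,(\eta^2-r^2)\qquad(x\in\mathbb R^k).\tag{4.5}$$

*(b) Equation (4.4) has at most one admissible solution. For this solution $D(\mathcal E(v))\le\det M_\omega$. If both contours $\eta=\pm r$ meet $\mathcal E(v)$, then the design with weights $\frac12(1\pm\mu/r)$ on the orbits $\eta=\pm r$ has information matrix $M_\omega$ and is optimal on $\mathcal E(v)$.*

## 5. Optimal Designs on the Cube and on the Factorial

The design of Lemma 1 lies almost entirely outside the cube. The question is whether the vertices close to its two orbits can reproduce its moments.

Write $b=\varrho a$ with a scale $\varrho>0$, and fix $\alpha\in(0,1)$. We use the following conditions.

**(B1)** $|a_j|\le1/\alpha$ for all $j$, and $|\beta_0|\le(1-\alpha)\|b\|_1$.

**(B2)** $\sum_{j=1}^k\sin^2(ta_j)\ge\alpha k\min(t^2,1)$ for $0\le t\le e^{\alpha k}$.

The second part of (B1) says that the median contour meets $(1-\alpha)\mathcal C_k$. Condition (B2) says that the slopes are not close to multiples of a common unit.

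**Remark 1.** Condition (B2) is typical. Suppose that $a_1,\dots,a_k$ are independent, with densities bounded by $B\ge 1$ and supported in $[-B,B]$. Then (B2) holds with probability at least $1-e^{-ck}$ for all sufficiently small $\alpha$ and large $k$. This includes the uniformly distributed coefficients in the simulations of Yang et al. (2016).

**Theorem 2.** *There are positive constants $c,C,k_0$, depending only on $\lambda$ and $\alpha$, with the following property. Let $k\ge k_0$ and $k^{-1/2}\le\varrho\le k$, and assume (B1) and (B2).*

*(a) Equation (4.4) has exactly one admissible solution $\omega$. The matrix $M_\omega$ is the optimal information matrix on $\mathcal E(v)$, and $c\le r\sqrt k\le C$.*

*(b) Every locally $D$-optimal design $\xi^*$ on $\mathcal C_k$ or on $\mathcal F_k$ satisfies*
$$(1-e^{-ck})\,M_\omega\preceq M(\xi^*)\preceq(1+e^{-ck})\,M_\omega .$$
*Up to an error of at most $e^{-ck}$, it gives the weights $\frac12(1\pm\mu/r)$ to the two sets*
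$$\Big\{x:\ |\eta(x)\mp r|\le e^{-ck},\quad\sum_j(1-|x_j|)\le e^{-ck}\Big\}.$$

*(c) The design $\xi^\circ$ on $\mathcal F_k$ with weights proportional to*
$$\prod_{j=1}^k(1+m_jx_j)\ \sum_{\pm}\Big(1\pm\frac\mu r\Big)\Big(1-\frac{k^3}{\varrho}\,|\eta(x)\mp r|\Big)_+$$
*satisfies $\det M(\xi^\circ)\ge\big(1-C(\log k)^2/k\big)\det M_\omega$.*

Thus the two symmetric contours found on the ball reappear on the cube. Allowing intermediate factor levels brings only an exponentially small gain.

The bound in (c) concerns the determinant itself, so the efficiency of $\xi^\circ$ is $1-O((\log k)^2/k^2)$. One can sample from $\xi^\circ$ by tossing independent biased coins and accepting according to the last factor. The proof shows that the acceptance probability is of order $k^{-7/2}$, so the $2^k$ vertices need not be listed.

For commensurable parameters the vertices occupy only a lattice of contours. In the following situation the family (4.3) gives the optimum with no error at all.

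**(B2′)** The numbers $\beta_0/\varrho,a_1,\dots,a_k$ are integers with odd sum, and no integer greater than $1$ divides more than $(1-\alpha)k$ of the numbers $a_1,\dots,a_k$.

**Theorem 3.** *Assume (B1), (B2′), $\varrho\ge\alpha$ and $k\ge k_0(\lambda,\alpha)$. Then there is an admissible $\omega$ with $r=\varrho$. Every locally $D$-optimal design on $\mathcal F_k$ has information matrix exactly $M_\omega$. It is concentrated on the contours $\eta=\pm\varrho$, with weights $\frac12(1\pm\mu/\varrho)$.*

## 6. Efficiency Bounds for Arbitrary Slopes

We now drop all conditions on the slopes. The first bound holds in every dimension and has explicit constants. Put
$$L(\beta)=\max_{s>0}\ \lambda(s)^p\,\frac{s^2}{s^2+|\beta|^2}.$$

**Theorem 4.** *For every $x^0\in\mathcal C_k$ with $\eta(x^0)=0$,*
$$L(\beta)\prod_j(1-|x_j^0|)^2\ \le\ D(\mathcal C_k)\ \le\ D(\mathcal E(\mathbf 1))\ <\ e\,L(\beta).$$
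*In particular, for $\beta_0=0$ and arbitrary slopes, $D(\mathcal C_k)>D(\mathcal E(\mathbf 1))/e$. The optimal design on the cube then has efficiency greater than $k/(k+1)$ on the circumscribed ball.*

If $|\beta_0|\le\frac12\max_{j\ge1}|\beta_j|$, the determinant ratio is still greater than $1/(4e)$. For large intercepts the ball has to be replaced by an ellipsoid. The relevant quantity is the *depth* of the median contour,
$$h=k\,\big(1-|\beta_0|/\|b\|_1\big).$$
It equals $k$ when the contour passes through the centre, and $0$ when the contour only touches the cube.

By sign changes we may assume $\beta_0\le0\le\beta_j$ for $j\ge1$. Let $\bar x$ maximize
$$\sum_j\log(1-x_j^2)+k\log\lambda(\eta(x))$$
on $(-1,1)^k$. For $h>1$ put
$$\bar v_j=1-\bar x_j^2,\quad\bar S=\sum_j\beta_j^2\bar v_j,\quad Y=b^\top(\mathbf 1-\bar x),\quad\delta=h^{-1/4},\quad\theta_j=\min(1,\delta^3Y/\beta_j),$$
with $\theta_j=1$ if $\beta_j=0$. Let $\bar\xi$ be the distribution of the point generated as follows.

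1. Draw independent signs $Z_j$ with means $\bar x_j$. Put $U_j=\theta_j(Z_j-\bar x_j)$ and $W=b^\top U$.
2. If $|W|\le\delta Y$, put $x'=\bar x+(1-\delta)\big(U-\frac WY(\mathbf 1-\bar x)\big)$. Otherwise put $x'=\bar x$.
3. With probability $\frac12$ each, return $x'$ or $(1-t)x'-t\mathbf 1$, where $t=\delta/(1+\|b\|_1)$.

**Theorem 5.** *For all $k\ge2$ and all $\beta$ with $h>1$, the design $\bar\xi$ lies in $\mathcal C_k$ and on two contours. Moreover*
$$\mathrm{Eff}(\bar\xi;\mathcal C_k)\ \ge\ \mathrm{Eff}(\bar\xi;\mathcal E(\bar v))\ \ge\ 1-Ch^{-1/4},$$
$$D(\mathcal C_k)^{1/p}=\lambda(\eta(\bar x))\Big(\frac{\prod_j\bar v_j}{1+\bar S}\Big)^{1/p}\big(1+O(h^{-1/4})\big).$$
*The constants depend only on $\lambda$.*

One family of examples shows the limits of both theorems.

**Lemma 2.** *Let $h\le k$ be an odd positive integer, $b=t\mathbf 1$ and $\beta_0=-t(k-h)$. Then the depth is $h$, and*
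$$\limsup_{t\to\infty}\frac{D(\mathcal C_k)}{D(\mathcal E(\mathbf 1))}\le\Big(1-\frac1{2h-h^2/k}\Big)^{k-1}.$$

For $h=k$ the right-hand side tends to $1/e$, so the constant in Theorem 4 cannot be improved. For equal slopes $\mathcal E(\bar v)=\mathcal E(\mathbf 1)$. Hence for bounded $h$ the loss relative to $\mathcal E(\bar v)$ need not vanish as $k\to\infty$.

**Remark 2.** All these designs lead to exact designs. By the Cauchy–Binet formula, the empirical design of $N\ge p$ independent draws from $\xi$ has expected determinant $\prod_{i=0}^k(1-i/N)\det M(\xi)$. So some exact design of size $N$ retains at least the fraction $1-k/N$ of the efficiency of $\xi$.

## 7. Conclusion

The two-orbit solution is not special to round design regions. Under the conditions of Theorem 2 it determines the optimal information matrix, the two contours and their weights on the cube and on the $2^k$ factorial, with exponentially small error. For arbitrary slopes a circumscribed ellipsoid still gives the optimal value on the cube asymptotically as the depth grows.

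Some questions remain. We have not computed the thresholds $k_0$, and the proofs would give large values. For small $k$ the usable statements are Lemma 1 and Theorem 4. The worst-case loss of the cube relative to $\mathcal E(\bar v)$ lies between the orders $h^{-1}$ and $h^{-1/4}$, and we do not know the true order. Median contours near a corner or outside the cube are not covered, nor are asymmetric intensities such as the complementary log-log.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal F_k,\ \mathcal C_k,\ \mathcal E(v)$ | factorial, cube, circumscribed ellipsoid |
| $\lvert x\rvert,\ \lVert x\rVert_1$ | Euclidean norm, sum of absolute values |
| $\lVert A\rVert$ | Frobenius norm |
| $\preceq$ | Loewner order |
| $\mathbf 1,\ I$ | vector of ones, identity matrix |
| $z_+$ | $\max(z,0)$ |
| $c,\ C$ | positive constants, which may change from line to line |
| $A\asymp B$ | $cB\le A\le CB$ |

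## Appendix B. Proofs

**Proof of Theorem 1.** We include a short proof of this known result. By the minimax theorem it suffices to find, for each positive semidefinite $Q$ on $\mathcal L$, a point $y$ of the section with $y^\top Qy\ge\operatorname{tr}Q$.

Use induction on $d=\dim\mathcal L$. Let $s$ be the least eigenvalue of $Q$ and put $Q'=Q-sI$. Apply the induction hypothesis on the orthogonal complement of a null vector of $Q'$. It shows that the maximum of $y^\top Q'y$ on the section is at least $\operatorname{tr}Q'$. By convexity this maximum is attained at a vertex of the section. A vertex has at least $d$ coordinates $\pm1$, so there $y^\top Qy\ge\operatorname{tr}Q'+sd=\operatorname{tr}Q$. ∎

**Proof of Lemma 1.** (a) The diagonal equals one because $v_j+\kappa\beta_j^2v_j^2=1$. The Schur complement of the upper left entry of $X$ and its inverse are
$$\Sigma=V-\omega Vbb^\top V,\qquad\Sigma^{-1}=V^{-1}+\gamma bb^\top .$$
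Thus $X\succ0$ and $\det X=\varepsilon\prod v_j$. Also $\eta(m)=\mu$, $b^\top\Sigma b=\sigma^2$, $\beta^\top X\beta=r^2$ and $V^{-1}m=-\gamma\mu b$. Hence
$$f^\top X^{-1}f=1+(x-m)^\top V^{-1}(x-m)+\gamma(\eta-\mu)^2=d_0+\sum_j x_j^2/v_j+\gamma\eta^2$$
with a constant $d_0$. From $p=\operatorname{tr}(X^{-1}X)=d_0+\sum1/v_j+\gamma r^2$ we get (4.5).

(b) Under (4.4), identity (4.5) shows that $\psi=p-\lambda(\eta)f^\top M_\omega^{-1}f$ equals
$$\psi(x)=\frac{u(r)}{u(\eta)}\sum_j\frac{1-x_j^2}{v_j}+p\,\frac{g(\eta^2)-g(r^2)-g'(r^2)(\eta^2-r^2)}{g(\eta^2)} .\tag{B.1}$$
Both terms are non-negative on $\mathcal E(v)$. So every design on $\mathcal E(v)$ has $\operatorname{tr}(M_\omega^{-1}M(\xi))\le p$. The arithmetic–geometric mean inequality gives $\det M(\xi)\le\det M_\omega$.

In the coordinates $V^{-1/2}x$ the ellipsoid is a ball with squared radius $\sum1/v_j$. The moments given by $X$ and those of the two-orbit design are both invariant under the orthogonal maps fixing $V^{1/2}b$. Invariant moments of order at most two are determined by $E\eta$, $E\eta^2$ and $E\sum x_j^2/v_j$. In both cases these equal $\mu$, $r^2$ and $\sum1/v_j$. As $\lambda(\pm r)=\lambda(r)$, the design has information matrix $M_\omega$.

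Finally take two solutions, indexed by $1$ and $2$. By (4.5) and the convexity of $g$,
$$\operatorname{tr}(X_1^{-1}X_2)=p+\gamma_1(r_2^2-r_1^2)\le p\,u(r_2)/u(r_1).$$
So $\operatorname{tr}(M_1^{-1}M_2)\le p$, and likewise $\operatorname{tr}(M_2^{-1}M_1)\le p$. This forces $M_1=M_2$. The common matrix determines in turn $r$, $\gamma$, $\Sigma$, $V$ and $\omega=\gamma/(1+\gamma S)$. ∎

**Proof of Remark 1.** For $t\ge1/B$ the set $\{a\in[-B,B]:|\sin ta|\le s\}$ has length at most $Cs$. Hence $E\sin^2(ta_j)\ge3c_0$ with $c_0=c_0(B)>0$. By Hoeffding's inequality the sum in (B2) is at least $2c_0k$, except with probability $e^{-2c_0^2k}$.

The sum is $Bk$-Lipschitz in $t$. For $\alpha\le c_0^2$, take a union bound over a grid of mesh $c_0/B$. With the stated probability the sum is then at least $c_0k$ on all of $[1/B,e^{\alpha k}]$. For $t\le1/B$ use $|\sin ta_j|\ge tB\,|\sin(a_j/B)|$. ∎

### Preparations for Theorems 2 and 3

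Constants may now depend on $\lambda$ and $\alpha$, and $k$ is large. Both (B2) and (B2′) imply $|a|^2\ge\alpha k$. With (B1) this gives $\|a\|_1\ge\alpha^2k$.

**Lemma 3.** *Under the assumptions of Theorem 2 there is an admissible solution of (4.4) with $r^2\asymp1/k$ and $\gamma\asymp k$. Under those of Theorem 3 there is an admissible $\omega$ with $r=\varrho$. In both cases*
$$v_j\asymp1,\qquad\omega\asymp\frac1{k\varrho^2},\qquad\varepsilon\le\frac Ck,\qquad1-m_j^2\ge c,\qquad\sigma\asymp r\le C\varrho .\tag{B.2}$$

*Proof.* Let $\omega$ be admissible, so that $\omega<1/S$. If $\kappa\le0$, then $v_j\ge1$ and $S\ge\alpha k\varrho^2$. Hence $0\ge\kappa\beta_j^2\ge-C/k$.

If $\kappa>0$, then $v_j\le1$ and $m_j^2\ge\kappa\beta_j^2v_j^2=1-v_j\ge(1-v_j)^2$. Therefore
$$\sum_j|\beta_j|(1-v_j)\le\sum_j|\beta_jm_j|=\omega S|\beta_0|\le(1-\alpha)\|b\|_1 .$$
So $\alpha\|b\|_1\le\sum|\beta_j|v_j\le k\kappa^{-1/2}$, which gives $\kappa\beta_j^2\le C$.

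In both cases the radicands lie in $[\frac12,C]$. Thus $v_j\asymp1$ and $S\asymp k\varrho^2$. Small values of $\omega$ are admissible. The maximal admissible interval $(0,\omega_1)$ is bounded and can end only with $\varepsilon\to0$. Along it, $\sigma^2$ passes continuously from $|b|^2$ to $0$, and $r^2$ from $|\beta|^2$ to $0$.

Suppose that $\sigma\le C\varrho$. Then $\varepsilon=\sigma^2/S\le C/k$ and $\omega=(1-\varepsilon)/S\asymp1/(k\varrho^2)$. Further,
$$|\mu|=\sigma^2|\beta_0|/S\le C\sigma^2/\varrho\le C\sigma,\qquad1-m_j^2=\Sigma_{jj}=v_j-\omega\beta_j^2v_j^2\ge c .$$
So (B.2) holds whenever $\sigma\le C\varrho$.

For Theorem 3 choose $\omega$ with $r=\varrho$. For Theorem 2 put $A=g(0)/g'(0)$. Since $|b|^2\ge\alpha$, there is a subinterval on which $\sigma^2$ goes from $2A/k$ to $A/(2k)$ and stays between these values. On it (B.2) holds, because $\varrho^2\ge1/k$. There $p\,g'(r^2)/g(r^2)=(1+o(1))k/A$, whereas $\gamma=(1-\varepsilon)/\sigma^2$ goes from $(1+o(1))k/(2A)$ to $(1+o(1))2k/A$. The intermediate value theorem gives a solution. ∎

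Fix this $\omega$. We add a further sign coordinate $x_p$, which records the contour. Put
$$m_p=\mu/r,\qquad v_p=1/(\gamma r^2),\qquad a_p=-r/\varrho,\qquad\tilde b=(b^\top,-r)^\top,\qquad\tilde V=\mathrm{diag}(v_1,\dots,v_p),$$
and $\tilde\Sigma=\tilde V-\omega\tilde V\tilde b\tilde b^\top\tilde V$. Since $\tilde b^\top\tilde V\tilde b=S+1/\gamma=1/\omega$, we have $\tilde\Sigma\tilde b=0$. The upper left block of $\tilde\Sigma$ is $\Sigma$. Hence its last diagonal entry is $\sigma^2/r^2=1-m_p^2$.

For $j\le p$ standardize by
$$s_j=\sqrt{1-m_j^2},\qquad y_j=\frac{x_j-m_j}{s_j},\qquad w_j=s_ja_j,\qquad R_{ij}=\frac{\tilde\Sigma_{ij}}{s_is_j}.$$
By (B.2) we have $s_j\ge c$, $v_p\le C$, $|w_j|\le C$ and $|w|^2\asymp k$. Moreover
$$w^\top y=(\eta-rx_p)/\varrho,\qquad Rw=0,\qquad R=\mathrm{diag}(1+q_j^2)-qq^\top,$$
where
$$q_j=\varrho\sqrt\omega\,v_ja_j/s_j=\varrho\sqrt\omega\,w_j(1+q_j^2).$$
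The first expression gives $q_j=O(k^{-1/2})$. The second then gives $|q-\varrho\sqrt\omega\,w|=O(1/k)$.

Let $\Pi$ be the projection onto $w^\perp$. Since $R\succeq I-qq^\top$, at most one eigenvalue of $R$ is below $1$. Hence $R\succeq\Pi$.

Let $\mathcal H$ be the space of symmetric $p\times p$ matrices $H$ with zero diagonal and $Hw=0$. A *test function* is
$$Q(y)=y^\top Hy+\ell^\top y-\operatorname{tr}(HR),\qquad H\in\mathcal H,\quad\ell\perp w,\quad2\|H\|^2+|\ell|^2=1 .$$
Note that $\operatorname{tr}(HR)=-q^\top Hq=O(k^{-2})$.

Let $P$ be the product measure on $\{-1,1\}^p$ with means $m_j$. Define $K(z)=\int\hat K(t)e^{itz}dt$ as follows.

- Under (B2), take $e^{-c_1k}\le\delta\le k^{-3}$ with a small constant $c_1$, and $\hat K(t)=\big(\sin(\delta t/2)/(\delta t/2)\big)^2$. Then $K(z)=\frac{2\pi}\delta(1-|z|/\delta)_+$.
- Under (B2′), put $\delta=0$ and let $\hat K$ be the indicator of $[-\pi/2,\pi/2]$. Here $w^\top y$ is an even integer, so $K(w^\top y)$ is $\pi$ if $w^\top y=0$ and zero otherwise.

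Let $P_K$ be the probability measure proportional to $K(w^\top y)\,P$. On its support $|w^\top y|\le\delta$.

**Lemma 4.** *The measure $P_K$ is well defined, and $|E_{P_K}Q|\le Ck^{-1/2}\log k$ for all test functions. There is a probability measure $\nu$ on the support of $P_K$ with $E_\nu Q=0$ for all test functions.*

*Proof.* For $l\in\{0,1,2,4\}$ put
$$I_l=E_P\big[Q^lK(w^\top y)\big]=\int\hat K(t)\,E_P\big[Q^le^{itw^\top y}\big]\,dt .$$

*Large frequencies.* The function $\varphi_j(t)=E_Pe^{itw_jy_j}$ satisfies $|\varphi_j(t)|^2=1-s_j^2\sin^2(ta_j)$. The polynomial $Q^l$ is a sum of $O(k^8)$ bounded monomials, each involving at most eight coordinates. By independence,
$$\big|E_P[Q^le^{itw^\top y}]\big|\le Ck^8\exp\Big(-c\sum_{j\le k}\sin^2(ta_j)\Big).\tag{B.3}$$
Let $t_1=C_1\sqrt{(\log k)/k}$ with $C_1$ large. We claim that the range $|t|>t_1$ contributes $O(k^{-2})$ to $I_l$.

Under (B2), this is immediate from (B.3) for $t_1<|t|\le1$. The range $1<|t|\le e^{\alpha k}$ contributes at most $Ck^8e^{-ck}/\delta$. The remaining range contributes at most $Ck^8e^{-\alpha k}/\delta^2$. Both bounds are exponentially small if $c_1$ is small.

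Under (B2′), call an integer *frequent* if it occurs at least $\alpha^2k/4$ times among $a_1,\dots,a_k$. There are at most $3/\alpha$ possible values, so fewer than $\alpha k$ entries are not frequent. Hence the frequent integers have greatest common divisor $1$. The sum of $\sin^2(tn)$ over the frequent $n$ therefore vanishes on $[-\pi/2,\pi/2]$ only at $0$, and there to second order. Only finitely many sets of frequent integers are possible. Thus $\sum_j\sin^2(ta_j)\ge ckt^2$ on this interval, and the claim follows again.

*Small frequencies.* Uniformly for $|t|\le t_1$ we have $\hat K(t)=1+o(1)$ and, since $kt_1^3\to0$,
$$\varphi(t):=\prod_j\varphi_j(t)=e^{-t^2|w|^2/2}(1+o(1)).$$
The complex functional $E_t[\,\cdot\,]=E_P[\,\cdot\;e^{itw^\top y}]/\varphi(t)$ factorizes over the coordinates. Taylor expansion gives
$$\zeta_j:=E_ty_j=itw_j+O(t^2),\qquad\tau_j:=E_t(y_j-\zeta_j)^2=1+O(|t|).$$
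So $\zeta=itw+\zeta'$ with $|\zeta'|\le Ck^{-1/2}\log k$. Both $H$ and $\ell$ annihilate $w$. Therefore $|H\zeta|$ and $|Q(\zeta)|$ are $O(k^{-1/2}\log k)$. Expanding $Q$ about $\zeta$ and using that $H$ has zero diagonal, we get $E_tQ=Q(\zeta)$ and
$$E_tQ^2=Q(\zeta)^2+\sum_j(\ell+2H\zeta)_j^2\,\tau_j+2\sum_{i\ne j}H_{ij}^2\,\tau_i\tau_j=1+o(1).$$
Integration yields
$$I_0=(1+o(1))\frac{\sqrt{2\pi}}{|w|},\qquad I_2=(1+o(1))\frac{\sqrt{2\pi}}{|w|},\qquad|I_1|\le\frac{C\log k}k .$$
This proves the first assertion.

For polynomials of degree two in independent signs whose probabilities are bounded away from zero, hypercontractivity gives $E_PQ^4\le C(E_PQ^2)^2$ (O'Donnell, 2014, Chapter 10). Since $E_PQ^2\le2$, we obtain $I_4\le Ct_1+O(k^{-2})\le C\sqrt{(\log k)/k}$.

*Separation.* The expression defining $Q$ is linear in $(H,\ell)$. If no measure $\nu$ existed, the separation theorem would give a test function which is non-negative on the support of $P_K$. Hölder's inequality would then give $I_2^3\le I_1^2I_4$, that is,
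$$ck^{-3/2}\le Ck^{-5/2}(\log k)^{5/2}.$$
This is false for large $k$. ∎

The next lemma shows that the test functions control the whole moment matrix.

**Lemma 5.** *Let $\nu$ be a probability measure on the support of $P_K$ with $|E_\nu Q|\le\theta$ for all test functions. Then $N=X^{-1/2}(E_\nu ff^\top)X^{-1/2}$ satisfies $\|N-I\|\le C(\theta+k^2\delta)$.*

*Proof.* Put $\hat w=w/|w|$ and $\Gamma=E_\nu yy^\top-R$. The linear test functions and the bound $|w^\top y|\le\delta$ give $|E_\nu y|\le\theta+\delta$. Since $y_j^2=1-2m_jy_j/s_j$, the diagonal of $\Gamma$ has norm at most $C(\theta+\delta)$. Since $Rw=0$ and $|y|\le C\sqrt k$, we have $|\Gamma\hat w|\le C\delta$.

Write $\Gamma=\Gamma_1+\Gamma_2$ with $\Gamma_1\in\mathcal H$ and $\Gamma_2\perp\mathcal H$. The quadratic test functions give $\|\Gamma_1\|\le\sqrt2\,\theta$. The matrix $\Gamma_2$ has the same diagonal and the same action on $w$ as $\Gamma$. It has the form $\Lambda+wz^\top+zw^\top$ with $\Lambda$ diagonal. So $\Pi\Gamma_2\Pi=\Pi\Lambda\Pi$ and $\|\Gamma_2-\Pi\Lambda\Pi\|\le2|\Gamma\hat w|\le C\delta$. Because $\hat w_j^2\le C/k$,
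$$\tfrac12\|\Lambda\|^2\le\|\Lambda\|^2-2|\Lambda\hat w|^2\le\|\Pi\Lambda\Pi\|^2=\sum_j\Lambda_{jj}(\Pi\Lambda\Pi)_{jj}\le C\|\Lambda\|(\theta+\delta).$$
Hence $\|\Gamma\|\le C(\theta+\delta)$.

Now write $f(x)=f(m)+Jy$ with $Jy=(0,s_1y_1,\dots,s_ky_k)^\top$. Then $X=f(m)f(m)^\top+JRJ^\top$. The block matrix $G=X^{-1/2}\big(f(m)\ \ J\Pi\big)$ satisfies $G\,\mathrm{diag}(1,R)\,G^\top=I$. Since $R\succeq\Pi$, also $GG^\top\preceq I$. We have
$$X^{-1/2}f(x)=G\binom1y+X^{-1/2}J(I-\Pi)y .$$
The first term has norm $O(\sqrt k)$. The second vanishes under (B2′). Under (B2) its norm is $O(k^{3/2}\delta)$, because $J^\top X^{-1}J$ has operator norm at most $C+\gamma|b|^2\le Ck^4$ and $|(I-\Pi)y|\le\delta/|w|$. Therefore $\|N-I\|\le\|\Gamma\|+2|E_\nu y|+Ck^2\delta$. ∎

### Proofs of the results in Section 5

**Proof of Theorem 2.** (a) This follows from Lemmas 1 and 3. Both contours meet the cube, and hence $\mathcal E(v)$, because $r\le C\varrho<\alpha\|b\|_1$.

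(b) Take $\delta=e^{-c_1k}$. Let $\xi$ be the distribution of $(x_1,\dots,x_k)$ under the measure $\nu$ of Lemma 4. On its support $\big||\eta|-r\big|\le\varrho\delta$, so $\lambda(\eta)\ge(1-Ck\delta)\lambda(r)$. Lemma 5 with $\theta=0$ gives $M(\xi)\succeq(1-Ck^2\delta)M_\omega$.

As $\xi$ lives on $\mathcal F_k$, an optimal design $\xi^*$ on either region satisfies $\det M(\xi^*)\ge e^{-\delta'}\det M_\omega$ with $\delta'=Ck^3\delta$. Let $e_1,\dots,e_p$ be the eigenvalues of $M_\omega^{-1}M(\xi^*)$. Then $\sum e_i=p-\int\psi\,d\xi^*$, and so
$$\int\psi\,d\xi^*+\sum_i(e_i-1-\log e_i)=-\sum_i\log e_i\le\delta' .$$
All terms on the left are non-negative. Hence $|e_i-1|\le C\sqrt{\delta'}$, which is the matrix inequality.

By Markov's inequality, $\psi\le\sqrt{\delta'}$ outside a set of $\xi^*$-measure at most $\sqrt{\delta'}$. The second term of (B.1) is at least $c\min(1,(\eta^2-r^2)^2)$. This follows from $g''>0$ for bounded $\eta$, and from $g(s)/s\to\infty$ for large $\eta$. So outside the exceptional set $\big||\eta|-r\big|$ is exponentially small. The first term of (B.1) then shows the same for $\sum(1-x_j^2)$.

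Finally, $\int\lambda(\eta)\eta\,d\xi^*$ is the first entry of $M(\xi^*)\beta$. By the matrix inequality and $\beta^\top X\beta=r^2$, it equals $\lambda(r)\mu+O(\sqrt{\delta'})$. The function $z\lambda(z)$ is bounded and locally Lipschitz, and $r\asymp k^{-1/2}$. So the two weights have difference $\mu/r$ and sum $1$, up to exponentially small errors. Decreasing $c$ gives the statement.

(c) For $\delta=k^{-3}$ the design $\xi^\circ$ is the distribution of $(x_1,\dots,x_k)$ under $P_K$. Lemmas 4 and 5 give $\|N-I\|\le Ck^{-1/2}\log k$. By (4.5), $\operatorname{tr}N-p=\gamma\,E(\eta^2-r^2)=O(1/k)$. Hence
$$\log\det N\ge\operatorname{tr}(N-I)-\|N-I\|^2\ge-C(\log k)^2/k .$$
Together with $\lambda(\eta)\ge(1-Ck^{-2})\lambda(r)$ on the support, this proves (c). ∎

**Proof of Theorem 3.** Lemmas 4 and 5 with $\theta=\delta=0$ give a design on $\mathcal F_k$ with $\eta=\pm r$ and $E\,ff^\top=X$. Its information matrix is $M_\omega$.

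By (B.2), $\gamma\le1/\sigma^2\le C/r^2$. Convexity gives $g(s)\le g(0)+sg'(s)$ and $g'(s)\ge g'(0)$. So $r^2g'(r^2)/g(r^2)\ge c$ for $r=\varrho\ge\alpha$. Hence $\gamma\le p\,g'(r^2)/g(r^2)$ for large $k$.

On $\mathcal F_k$ the number $\eta/\varrho$ is odd, so $\eta^2\ge r^2$. Now (4.5) yields
$$\lambda(\eta)f^\top M_\omega^{-1}f\le p\,\frac{g(r^2)+g'(r^2)(\eta^2-r^2)}{g(\eta^2)}\le p ,$$
and the last inequality is strict unless $\eta=\pm r$. So $\det M(\xi)\le\det M_\omega$ for all designs on $\mathcal F_k$. Equality forces $M(\xi)=M_\omega$ and $\eta=\pm r$ on the support. The first entry of $M_\omega\beta$ determines the weights. ∎

### Proofs of the results in Section 6

**Proof of Theorem 4.** Take a design on $\mathcal E(\mathbf 1)$ with non-singular information matrix. With $\nu$ as in (2.1), put $A=E_\nu ff^\top$ and $s^2=\beta^\top A\beta=E_\nu\eta^2$. Then $\operatorname{tr}A\le p$, and so $\operatorname{tr}\big(A(I+\beta\beta^\top/s^2)\big)\le p+1$. The arithmetic–geometric mean inequality gives
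$$\det A\cdot\big(1+|\beta|^2/s^2\big)\le(1+1/p)^p<e .$$
By Jensen's inequality $E_\nu u(\eta)\ge u(s)$. Now (2.1) gives the upper bound.

For the lower bound fix $s>0$. Put $d_j=1-|x_j^0|$ and $n=(d_1\beta_1,\dots,d_k\beta_k,-s)^\top$. Theorem 1 gives a random $y\in[-1,1]^p\cap n^\perp$ with $E\,yy^\top\succeq I-nn^\top/|n|^2$. After multiplication by an independent random sign, $Ey=0$.

The point with coordinates $x_j=x_j^0+d_jy_j$ lies in $\mathcal C_k$ and has $|\eta|=s|y_p|\le s$. Its distribution $\xi$ therefore satisfies
$$\det M(\xi)\ge\lambda(s)^p\det\mathrm{Cov}(x)\ge\lambda(s)^p\,\frac{s^2}{|n|^2}\prod_jd_j^2 .$$
Since $|n|^2\le s^2+|\beta|^2$, the claim follows. For the last statement use $e^{-1/p}\ge1-1/p$. ∎

**Proof of Theorem 5.** Constants depend only on $\lambda$. Put $\bar\eta=\eta(\bar x)$.

*The centre.* Stationarity at $\bar x$ means
$$\bar x_j/\bar v_j=\tau\beta_j,\qquad\tau=-\frac{k\,u'(\bar\eta)}{2u(\bar\eta)} .$$
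If $\bar\eta>0$, then $\tau<0$ and $\bar\eta<\beta_0\le0$, a contradiction. So $\bar\eta\le0$, $\tau\ge0$ and $\bar x_j\ge0$. It follows that
$$Y=\|b\|_1-|\beta_0|+|\bar\eta|\ge\max\big(h\|b\|_1/k,\ |\bar\eta|\big).$$
Also $\tau Y=\sum\bar x_j/(1+\bar x_j)\le k/2$. For $s=\bar\eta^2$ this gives $2sg'(s)\le g(s)\le g(0)+sg'(s)$. Hence $\bar\eta^2\le g(0)/g'(0)$.

*Upper bound.* For $x\in\mathcal E(\bar v)$,
$$\sum_j\frac{(x_j-\bar x_j)^2}{\bar v_j}\le k-2\tau(\eta-\bar\eta)=k\,\frac{u(\bar\eta)+u'(\bar\eta)(\eta-\bar\eta)}{u(\bar\eta)} .$$
Put $\bar V=\mathrm{diag}(\bar v_j)$ and $\bar\gamma=kg'(0)\lambda(\bar\eta)\ge c$. Since $u''\ge2g'(0)$, we obtain
$$(x-\bar x)^\top(\bar V^{-1}+\bar\gamma bb^\top)(x-\bar x)\le k\,\lambda(\bar\eta)\,u(\eta).$$
Integrate with respect to $\nu$ from (2.1) and apply the arithmetic–geometric mean inequality. This gives
$$\det\mathrm{Cov}_\nu(x)\le\big(\lambda(\bar\eta)E_\nu u\big)^k\,\frac{\prod\bar v_j}{1+\bar\gamma\bar S}.$$
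As $E_\nu u\ge u(0)$ and $\bar\eta$ is bounded,
$$D(\mathcal E(\bar v))\le C\,\lambda(\bar\eta)^p\,\frac{\prod\bar v_j}{1+\bar S}.\tag{B.4}$$

*Support of $\bar\xi$.* On the event $\Omega=\{|W|\le\delta Y\}$ we have
$$x'=(1-\delta)(\bar x+U)+\delta\big(\bar x+t'(\mathbf 1-\bar x)\big)\quad\text{with }|t'|\le1 .$$
Both points in this convex combination lie in $\mathcal C_k$, the second because $\bar x_j\ge0$. In all cases $\eta(x')=\bar\eta$. So $\bar\xi$ lives in $\mathcal C_k$, on the contours $\bar\eta$ and $\bar\eta-\Delta$ with $\Delta=t(b^\top\bar x+\|b\|_1)$. Since $\sqrt{\bar S}\le\|b\|_1$,
$$\Delta\le2\delta,\qquad\Delta^2\ge\frac{\delta^2\bar S}{2(1+\bar S)} .\tag{B.5}$$

*Lower bound.* We may assume $\delta\le1/26$, since otherwise the lower bounds are trivial for large $C$. We have $|\beta_jU_j|\le2\delta^3Y$ and
$$EW^2\le\delta^3Y\sum_j\beta_j\bar v_j\le2\delta^3Y^2 .$$
Thus the complement $\Omega^c$ has probability at most $2\delta$.

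For $\ell\in\mathbb R^k$ put $\ell'=\ell-\frac{\ell^\top(\mathbf 1-\bar x)}Y\,b$ and $T=\ell'^\top U$. Then $\ell^\top(x'-\bar x)=(1-\delta)\,T\,1_\Omega$. By independence,
$$E\,T^2W^2\le3\,ET^2\,EW^2+\sum_j\ell_j'^2\beta_j^2\,EU_j^4\le7\delta^3Y^2\,ET^2 .$$
So $E[T^21_{\Omega^c}]\le7\delta\,ET^2$. Moreover $(E[T1_\Omega])^2=(E[T1_{\Omega^c}])^2\le2\delta\,ET^2$. Hence $\mathrm{Var}(\ell^\top x')\ge(1-11\delta)\,ET^2$.

Let $V'=\mathrm{diag}(\theta_j^2\bar v_j)$, $S'=b^\top V'b\le\bar S$ and $G=V'-V'bb^\top V'/S'$. Then
$$ET^2\ge\min_s\,(\ell-sb)^\top V'(\ell-sb)=\ell^\top G\ell .$$
Let $d$ be the difference of the two conditional means in step 3, so that $b^\top d=\Delta$. It follows that
$$\mathrm{Cov}_{\bar\xi}(x)\succeq(1-13\delta)\,G+\tfrac14dd^\top .$$
The matrix $G$ is singular with adjugate $(\det V')\,bb^\top/S'$. Therefore
$$\det\mathrm{Cov}_{\bar\xi}(x)\ge(1-13\delta)^{k-1}\,\frac{\Delta^2}{4\bar S}\,\prod_j\theta_j^2\bar v_j .$$

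Now $\sum\log(1/\theta_j)\le\|b\|_1/(\delta^3Y)\le k/(h\delta^3)=k\delta$. On both contours $\lambda(\eta)\ge e^{-C\delta}\lambda(\bar\eta)$. Using (B.5) and $\delta\ge k^{-1/4}$, we conclude that
$$\det M(\bar\xi)\ge e^{-Ck\delta}\,\lambda(\bar\eta)^p\,\frac{\prod\bar v_j}{1+\bar S}.$$
Comparison with (B.4) proves both assertions. ∎

**Proof of Lemma 2.** Here $\eta/t=\sum x_j-(k-h)$ is odd at every vertex. The function $(\eta/t)^2+k-|x|^2$ is affine in each coordinate, so it is at least $1$ on all of $\mathcal C_k$.

Let $x_\perp$ be the projection of $x$ onto $\mathbf 1^\perp$, and put $\rho^2=2h-h^2/k$. On $\mathcal C_k$ it follows that
$$|x_\perp|^2\le\rho^2-1+2|\eta|/t+\eta^2/t^2 .$$
Apply (2.1) with $s^2=E_\nu\eta^2$. The inequalities of Jensen and Fischer and the arithmetic–geometric mean inequality give
$$kt^2D(\mathcal C_k)\le\sup_{s>0}\ \lambda(s)^ps^2\Big(\frac{\rho^2-1+2s/t+s^2/t^2}{k-1}\Big)^{k-1}.$$
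Since $\lambda(s)\le C/(1+s^2)$, the right-hand side tends to $\big((\rho^2-1)/(k-1)\big)^{k-1}\sup_s\lambda(s)^ps^2$ as $t\to\infty$.

On $\mathcal E(\mathbf 1)$, the design with equal weights on the orbits $\eta=\pm s$ has $kt^2\det M\to\lambda(s)^ps^2\big(\rho^2/(k-1)\big)^{k-1}$. Choosing the best $s$ and dividing proves the lemma. ∎

## References

Ball, K. and Prodromou, M. (2009). A sharp combinatorial version of Vaaler's theorem. *Bull. London Math. Soc.* 41, 853–858.

Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* 19, 247–288.

Ford, I., Torsney, B. and Wu, C. F. J. (1992). The use of a canonical form in the construction of locally optimal designs for non-linear problems. *J. Roy. Statist. Soc. B* 54, 569–583.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1115–1145.

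Huang, Y., Li, K., Mandal, A. and Yang, J. (2024). ForLion: a new algorithm for D-optimal designs under general parametric statistical models with mixed factors. arXiv:2309.09367.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Radloff, M. and Schwabe, R. (2019a). Locally $D$-optimal designs for a wider class of non-linear models on the $k$-dimensional ball with applications to logit and probit models. arXiv:1809.08121.

Radloff, M. and Schwabe, R. (2019b). Locally $D$-optimal designs for non-linear models on the $k$-dimensional ball. arXiv:1806.00275.

Radloff, M. and Schwabe, R. (2023). $D$-optimal and nearly $D$-optimal exact designs for binary response on the ball. arXiv:2301.02859.

Sitter, R. R. and Torsney, B. (1995). Optimal designs for binary response experiments with two design variables. *Statist. Sinica* 5, 405–419.

Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. *Electron. J. Statist.* 8, 1322–1344.

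Wainwright, M. J. and Jordan, M. I. (2006). Log-determinant relaxation for approximate inference in discrete Markov random fields. *IEEE Trans. Signal Process.* 54, 2099–2109.

Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. *Statist. Sinica* 26, 385–411.

Yang, M., Zhang, B. and Huang, S. (2011). Optimal designs for generalized linear models with multiple design variables. *Statist. Sinica* 21, 1415–1430.
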